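# A short proof of the exact overlap recursions for parallel dynamics in the Little–Hopfield model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove recurrence relations for the main and residual overlaps of the Little–Hopfield network with $M\sim\alpha N$ independent binary patterns, started from independent spins correlated with one pattern. They hold for every $\alpha>0$, at zero and positive temperature, and for any fixed number of parallel steps. The main overlap and the empirical laws of the fields and residual overlaps converge almost surely. The proof constructs an approximate trajectory for Gaussian patterns, transfers its existence to binary patterns by a free-energy comparison, and shows that the network follows it. The relations are those predicted by the generating functional method. They correct the ones that Patrick and Zagrebnov obtained from an independence ansatz, which we prove are not exact at zero temperature.

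## 1. Introduction

This paper gives a self-contained proof of the equations for the main and residual overlaps in the Little–Hopfield (LH) model [1, 2] after any fixed number of parallel updates. The obstacle is feedback: from the first update on, the spins depend on the couplings that will act on them again.

The first step was computed in [4] and the second by Gardner, Derrida and Mottishaw [5]. Patrick and Zagrebnov [3] obtained recursions for an arbitrary step and temperature. We cite their equations as (PZ47) and so on. They split the noise into a Gaussian part and a memory part, assumed the two to be independent, and left the validity of this ansatz open. The correlation between the two parts was retained in [6]. The generating functional method [7] predicts additional response terms, as explained in [8].

The general recursions of [3] cannot be proved as printed, because they are not exact. We verify this in section 4 at zero temperature, where the third-step formula for the main overlap already fails. Our theorem is their corrected form, with the same scope and no ansatz. The limiting equations are those of [7, 8]. What is new here is the proof.

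The closest rigorous work concerns general iterations driven by a random matrix. For Gaussian matrices there is the conditioning method of Bolthausen [9] and Bayati and Montanari [10], and the coupling of Reeves [11]. Non-Gaussian entries are the hard part. They have been treated by diagram expansions [12–14], and by estimates on higher derivatives of the iterates with respect to the matrix entries [15–18]. In particular, Han [16] and Dandi, Gamarnik, Pernice and Zdeborová [17] prove the mean-field equations for rectangular sub-Gaussian matrices and Lipschitz updates. They use a recursive leave-$k$-out analysis and a hierarchy of derivative bounds, respectively. The discontinuous LH rule would require a further approximation argument.

Our aim is to dispense with these estimates. We do not compare the binary dynamics with a Gaussian dynamics. We compare only the smallest error with which the equations of motion can be satisfied by a *trial trajectory* having the predicted statistics. A trial trajectory does not depend on the matrix, so each matrix entry occurs in a bounded number of terms of the error, and the comparison takes a few lines. No iterate is differentiated, the sign function is not smoothed, and no state evolution or universality theorem is quoted.

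The separate tools are known. Lemma 2 is a version of the Gaussian arguments of [9–11]. Lindeberg replacement in a free energy is the standard way to compare ground state energies [19, 20], and minima over restricted sets are used to locate statistical estimators in, for example, [21]. Lemma 4 adapts the truncated auxiliary dynamics of [3], deleting a set of patterns at all times. We have not seen these tools combined in this way to determine a dynamics.

Section 2 defines the limiting process and states the theorem. Section 3 introduces the trial trajectories and the truncated dynamics. Section 4 completes the proof by induction and compares the result with [3]. Section 5 contains the explicit formula at non-zero temperature and closing remarks.

## 2. The problem and the limiting process

Let $\xi_i^p=\pm1$, for $i\in[N]$ and $p\in[M]$, be independent symmetric signs, with $M/N\to\alpha\in(0,\infty)$. Fix a pattern $q$. The pairs $(\xi_i^q,s_i(0))\in\{\pm1\}^2$ are independent and identically distributed, are independent of the other patterns, and satisfy $E\,\xi_i^qs_i(0)=m_0\in[-1,1]$. The parallel dynamics at temperature $\theta=\beta^{-1}\ge0$ is

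$$
s_i(t+1)=\operatorname{sign}\Big[\sum_{j\ne i}J_{ij}s_j(t)+\eta_i(t)\Big],\qquad J_{ij}=\frac1N\sum_{p\in[M]}\xi_i^p\xi_j^p, \tag{1}
$$

with $\operatorname{sign}0=1$. The $\eta_i(t)$ are independent of each other, of the patterns and of $s(0)$. They have distribution function $\frac12(1+\tanh\beta x)$ if $\theta>0$, and vanish if $\theta=0$. The main overlap, the residual overlaps ($p\neq q$) and the aligned fields are

$$
m_N(t)=\frac1N\sum_i\xi_i^qs_i(t),\qquad r_N^p(t)=\frac1{\sqrt N}\sum_i\xi_i^ps_i(t),\qquad f_i(t)=\xi_i^q\Big[\sum_{j\ne i}J_{ij}s_j(t)+\eta_i(t)\Big].
$$

The limit is described by one spin $\sigma_t$, one field $h_t$ and one residual overlap $\rho_t$:

$$
\rho_t=\varphi_t+\sum_{\tau<t}G_{t\tau}\rho_\tau, \tag{2}
$$

$$
h_t=m_t+z_t+\alpha\sum_{\tau<t}R_{t\tau}\sigma_\tau+\eta_t,\qquad \sigma_{t+1}=\operatorname{sign}h_t,\qquad m_{t+1}=E\sigma_{t+1}. \tag{3}
$$

Here $\sigma_0=\pm1$ has mean $m_0$, and $(\eta_t)$ is a copy of the thermal noise at one site. The centred Gaussian sequences $\varphi$ and $z$ have covariances $C$ and $\alpha D$. These four objects are independent, and

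$$
C_{t\tau}=E\sigma_t\sigma_\tau,\qquad R=(I-G)^{-1},\qquad D=RCR^{\mathsf T}. \tag{4}
$$

The strictly lower triangular matrix $G$ is defined by linear regression:

$$
\sum_{\tau<t}G_{t\tau}z_\tau\ \text{ is the $L^2$ projection of $\sigma_t$ on the span of } z_0,\dots,z_{t-1}. \tag{5}
$$

Thus $\rho=R\varphi$ has covariance $D$.

These equations are recursive, as the following construction shows. Take independent standard Gaussians $g_t,g_t'$, independent of $\sigma_0$ and $\eta$. Suppose that $\sigma_0,\dots,\sigma_t$ are known, together with all other variables of index less than $t$. Let $\sum_{\tau<t}b_{t\tau}\sigma_\tau$ be the $L^2$ projection of $\sigma_t$ on the span of the earlier spins, and let $\kappa_t$ be the norm of the remainder. Put $\varphi_t=\sum_{\tau<t}b_{t\tau}\varphi_\tau+\kappa_tg_t$. This gives $\varphi$ the covariance $C$.

Next, (5) determines row $t$ of $G$ and $R$, and (2) determines $\rho_t$. The earlier $\varphi_\tau$ and the earlier $\rho_\tau$ have the same span. So the first equation below holds for some coefficients $c_{t\tau}$, and we use the second to define $z_t$:

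$$
\rho_t=\sum_{\tau<t}c_{t\tau}\rho_\tau+\kappa_tg_t,\qquad z_t=\sum_{\tau<t}c_{t\tau}z_\tau+\sqrt\alpha\,\kappa_tg_t'. \tag{6}
$$

Then $z/\sqrt\alpha$ is an independent copy of $\rho$, as required. Finally, (3) gives $h_t$ and $\sigma_{t+1}$.

**Theorem.** *In the model above, fix $\alpha>0$, $\theta\ge0$, $m_0\in[-1,1]$ and an integer $T\ge0$. With probability one, as $N\to\infty$:*

*(i) $m_N(t)\to m_t$ for all $t\le T+1$;*

*(ii) the empirical law of $(\xi_i^qs_i(0),f_i(0),\dots,f_i(T))$, $i\in[N]$, converges weakly to the law of $(\sigma_0,h_0,\dots,h_T)$;*

*(iii) the empirical law of $(r_N^p(0),\dots,r_N^p(T))$, $p\ne q$, converges weakly, and with its second moments, to the law of $(\rho_0,\dots,\rho_T)$.*

*For each fixed $i$ and each fixed $p\neq q$, the vectors in (ii) and (iii) also converge in distribution to these limits.*

We need two properties of the limiting process. Put

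$$
u_t=z_t+\alpha\sum_{\tau\le t}R_{t\tau}\sigma_\tau,\qquad\text{so that}\qquad h_t=m_t+u_t-\alpha\sigma_t+\eta_t. \tag{7}
$$

**Lemma 1.** *(a) Each $h_t$ has a continuous positive density $p_t$, and all leading blocks of $C$ and $D$ are positive definite.*

*(b) For all $t$ and $\tau$,*

$$
E\sigma_tu_\tau=\alpha D_{t\tau}. \tag{8}
$$

*Proof.* (a) We have $\kappa_0=1$. Suppose $\kappa_t>0$, and condition on $\sigma_0$, $\eta$ and $g_0',\dots,g_{t-1}'$. This fixes $\sigma_0,\dots,\sigma_t$ and leaves $h_t$ Gaussian with variance $\alpha\kappa_t^2$. Hence $h_t$ has a continuous positive density. Also, $\sigma_{t+1}$ is not a function of the earlier spins, so $\kappa_{t+1}>0$. This proves the claim for $C$. It follows for $D$ because $R$ is triangular with unit diagonal.

(b) The remainder $\sigma_t-\sum_{k<t}G_{tk}z_k$ is orthogonal to $z_\tau$ for $\tau<t$, and is independent of $g_\tau'$ for $\tau\ge t$. By (6) it is orthogonal to every $z_\tau$. Thus $E\sigma z^{\mathsf T}=\alpha GD$, and

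$$
E\sigma u^{\mathsf T}=\alpha GD+\alpha CR^{\mathsf T}=\alpha GD+\alpha(I-G)D=\alpha D.\qquad\square
$$

## 3. Trial trajectories and truncated auxiliary dynamics

Multiply $s_i(t)$, $\eta_i(t)$ and all $\xi_i^p$ by $\xi_i^q$, and keep the same notation. Let $n=M-1$, and let $A$ be the $n\times N$ matrix with entries $\xi_i^p/\sqrt N$, $p\ne q$. Its entries are independent and symmetric, $\eta$ keeps its law, and $A$, $s(0)$, $\eta$ are independent.

On both $\mathbb R^N$ and $\mathbb R^n$ write $\langle x,y\rangle=N^{-1}\sum_kx_ky_k$ and $\|x\|^2=\langle x,x\rangle$. Let $\mathbf 1$ be the vector of ones. Then

$$
m_N(t)=\langle\mathbf 1,s(t)\rangle,\qquad r_N(t)=As(t),\qquad f(t)=m_N(t)\mathbf 1+A^{\mathsf T}r_N(t)-\tfrac MNs(t)+\eta(t). \tag{9}
$$

Moreover, $s_i(t+1)=\operatorname{sign}f_i(t)$ whenever $f_i(t)\ne0$. The value at a tie will not matter.

Let $\Gamma$ be an $n\times N$ matrix of independent $\mathcal N(0,1/N)$ entries, independent of $s(0)$ and $\eta$. For $W=A$ or $\Gamma$ and Euclidean unit vectors $x,y$, we have $E\exp(w\,y^{\mathsf T}Wx)\le\exp(w^2/2N)$. The operator norm is at most twice the maximum of $y^{\mathsf T}Wx$ over $\frac14$-nets of the two spheres, and these nets can be chosen with at most $9^N$ and $9^n$ points. Hence

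$$
\Pr\{\|W\|_{\rm op}>v\}\le 9^{N+n}e^{-Nv^2/8}. \tag{10}
$$

By the Borel–Cantelli lemma, both operator norms are almost surely bounded in $N$.

We write $x\approx y$ if $\|x-y\|\to0$. In the next lemma and its proof, limits are in probability.

**Lemma 2.** *One can construct, jointly with $\Gamma$, independent standard Gaussian vectors $g(t)\in\mathbb R^n$ and $g'(t)\in\mathbb R^N$, $t\le T$, independent of $(s(0),\eta)$, with the following property. Run the construction of section 2 in each coordinate, with inputs $\sigma(0)=s(0)$, $\eta(t)$, $g(t)$ and $g'(t)$. The resulting vectors satisfy*

$$
\Gamma\sigma(t)\approx\rho(t),\qquad \Gamma^{\mathsf T}\rho(t)\approx u(t)\qquad(t\le T). \tag{11}
$$

*Proof.* We treat $\sigma(0),\rho(0),\sigma(1),\rho(1),\dots$ in this order. At each stage, let $P$ project on the orthogonal complement of the vectors $\sigma(\tau)$ already treated, and let $Q$ do the same for the $\rho(\tau)$. Let $\mathcal F$ be generated by $s(0)$, $\eta$ and the vectors $g(\tau),g'(\tau)$ constructed so far. We maintain the following property, which is clear at the start: given $\mathcal F$, the matrix $Q\Gamma P$ has the law of $Q\tilde\Gamma P$, where $\tilde\Gamma$ is an independent copy of $\Gamma$.

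To treat $\sigma(t)$, which is $\mathcal F$-measurable, put $x=P\sigma(t)$. Take a fresh standard Gaussian vector $\tilde g$ and set

$$
g(t)=Q\Gamma x/\|x\|+(I-Q)\tilde g,
$$

or $g(t)=\tilde g$ if $x=0$. Given $\mathcal F$, this vector is standard Gaussian. The updated projection $P'$ annihilates $x$, so $\tilde\Gamma x$ and $\tilde\Gamma P'$ are conditionally independent. Hence the property survives when $g(t)$ is added to $\mathcal F$.

Now $\rho(t)$ is determined. We treat it in the same way, using $\Gamma^{\mathsf T}$, to obtain $g'(t)$. This determines $z(t)$, $u(t)$, $h(t)$ and $\sigma(t+1)$. With the projections in force at the respective stages,

$$
Q\Gamma P\sigma(t)=\|P\sigma(t)\|\,Qg(t),\qquad P\Gamma^{\mathsf T}Q\rho(t)=\|Q\rho(t)\|\,Pg'(t). \tag{12}
$$

The coordinates of our vectors are exactly independent copies of the limiting process. Their inner products therefore converge by the law of large numbers, with a factor $\alpha$ in $\mathbb R^n$. By Lemma 1(a) the limiting Gram matrices $C$ and $\alpha D$ are invertible, so the coefficients of the projections converge too. We prove (11) by induction, in the order of the construction.

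At the stage of $\sigma(t)$, we have $P\sigma(t)\approx\sigma(t)-\sum_{\tau<t}b_{t\tau}\sigma(\tau)$ and $\|P\sigma(t)\|\to\kappa_t$. Also $Q\Gamma\sigma(\tau)\approx Q\rho(\tau)=0$ for $\tau<t$. So (10), (12) and (6) give

$$
Q\Gamma\sigma(t)\approx\kappa_tQg(t)=Q\rho(t).
$$

The remaining directions are the $\rho(\tau)$ with $\tau<t$. For these, the induction hypothesis and (8) give

$$
\langle\rho(\tau),\Gamma\sigma(t)-\rho(t)\rangle=\langle\Gamma^{\mathsf T}\rho(\tau),\sigma(t)\rangle-\langle\rho(\tau),\rho(t)\rangle\to E\sigma_tu_\tau-\alpha D_{t\tau}=0.
$$

Thus $\Gamma\sigma(t)\approx\rho(t)$.

At the stage of $\rho(t)$, we have $Q\rho(t)\approx\rho(t)-\sum_{\tau<t}c_{t\tau}\rho(\tau)$ and $\|Q\rho(t)\|\to\sqrt\alpha\,\kappa_t$. By (7), $Pu(\tau)=Pz(\tau)$ for $\tau\le t$. Hence

$$
P\Gamma^{\mathsf T}\rho(t)\approx\sum_{\tau<t}c_{t\tau}Pz(\tau)+\sqrt\alpha\,\kappa_tPg'(t)=Pu(t).
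$$

The remaining directions are the $\sigma(\tau)$ with $\tau\le t$, and for these

$$
\langle\sigma(\tau),\Gamma^{\mathsf T}\rho(t)-u(t)\rangle=\langle\Gamma\sigma(\tau),\rho(t)\rangle-\langle\sigma(\tau),u(t)\rangle\to\alpha D_{\tau t}-E\sigma_\tau u_t=0.
$$

Thus $\Gamma^{\mathsf T}\rho(t)\approx u(t)$. $\square$

We now pass to binary patterns. A *trial trajectory* $x$ consists of arbitrary vectors $\sigma(0)\in\{\pm1\}^N$, $h(t)\in\mathbb R^N$ and $\rho(t)\in\mathbb R^n$, $t\le T$. Its later spins are defined by $\sigma(t+1)=\operatorname{sign}h(t)$. Put $\psi(y)=y^2/(1+y^2)$, and $\Psi(y)=\sum_k\psi(y_k)$ for a vector $y$. The *error* of $x$ for a matrix $W$ is

$$
\begin{aligned}
H(x,W)={}&\Psi\big(\sigma(0)-s(0)\big)+\sum_{t\le T}\Psi\big(W\sigma(t)-\rho(t)\big)\\
&+\sum_{t\le T}\Psi\big(m_t\mathbf 1+W^{\mathsf T}\rho(t)-\alpha\sigma(t)+\eta(t)-h(t)\big).
\end{aligned} \tag{13}
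$$

Let $\ell=(\log N)^2$ and $K=1+3\alpha\max_{t\le T}D_{tt}^2$. Given a sequence $\varepsilon_N\to0$, let $X_N$ be the set of trial trajectories satisfying three conditions:

* The empirical laws of $(\sigma_i(0),h_i(0),\dots,h_i(T))$ and of $(\rho_p(0),\dots,\rho_p(T))$ are within Prokhorov distance $\varepsilon_N$ of the limits named in the theorem.
* $N^{-1}\sum_p\rho_p(t)^4\le K$ for all $t\le T$.
* All coordinates of $h(t)$ and $\rho(t)$ lie in $N^{-1}\mathbb Z\cap[-\ell,\ell]$.

The set $X_N$ is not random, and it has at most $e^{O(N\log N)}$ elements.

**Lemma 3.** *For a suitable sequence $\varepsilon_N\to0$, almost surely $\min_{x\in X_N}H(x,A)=o(N)$.*

*Proof.* Write $\Phi(W)=\min_{x\in X_N}H(x,W)$. Take the vectors of Lemma 2 and round $h(t)$ and $\rho(t)$ down to $N^{-1}\mathbb Z$. This changes no spin. Call the result $x^*$.

The empirical laws and fourth moments of $x^*$ converge in probability by the law of large numbers. The variables $h_t$ and $\rho_t$ have exponentially bounded tails. Hence $\Pr\{x^*\in X_N\}\to1$ if $\varepsilon_N$ tends to zero slowly enough. In particular, $X_N$ is non-empty for large $N$. By (7), (10), (11) and $\psi(y)\le y^2$, we have $H(x^*,\Gamma)/N\to0$ in probability. Since $H/N$ is bounded, $E\Phi(\Gamma)=o(N)$.

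For $\lambda\ge1$ consider the free energy

$$
F(W)=-\frac1\lambda\log\sum_{x\in X_N}e^{-\lambda H(x,W)},\qquad 0\le\Phi-F\le\frac{\log|X_N|}\lambda .
$$

Let primes denote derivatives in a single entry $W_{pi}$. This entry occurs in only $2(T+1)$ of the terms $\psi(\cdot)$ in (13), each time with coefficient $\sigma_i(t)$ or $\rho_p(t)$. The first three derivatives of $\psi$ are bounded. Hence $H'=O(\ell)$, $H''=O(\ell^2)$ and $H'''=O(\ell^3)$, uniformly in $x\in X_N$ and $W$. If $\mu$ is the probability on $X_N$ proportional to $e^{-\lambda H}$, then

$$
F'''=E_\mu H'''-3\lambda\operatorname{cov}_\mu(H',H'')+\lambda^2E_\mu(H'-E_\mu H')^3=O(\lambda^2\ell^3).
$$

Take $A$ and $\Gamma$ independent, and replace the entries of $\Gamma$ by those of $A$ one at a time. At each replacement, expand $F$ to second order about the value zero of that entry. The first two moments of the two entries agree, and their third absolute moments are $O(N^{-3/2})$. So each of the $nN$ replacements changes $EF$ by $O(\lambda^2\ell^3N^{-3/2})$. With $\lambda=N^{1/6}$ we get

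$$
|E\Phi(A)-E\Phi(\Gamma)|=O\big(\lambda^{-1}N\log N+\lambda^2\ell^3N^{1/2}\big)=o(N). \tag{14}
$$

Finally, we use the bounded differences inequality [22]. It states that if a function $Z$ of independent variables changes by at most $d_k$ when the $k$th variable is changed, then $\Pr\{Z-EZ\ge y\}\le\exp(-2y^2/\sum_kd_k^2)$.

Changing one entry of $A$ changes $\Phi(A)$ by $O(\ell/\sqrt N)$. Changing $(s_i(0),\eta_i(0),\dots,\eta_i(T))$ changes it by at most $T+2$. Thus $\sum_kd_k^2=O(N\ell^2)$, and the bound at $y=\varepsilon N$ is summable in $N$ for every $\varepsilon>0$. Since $E\Phi(A)=o(N)$, the Borel–Cantelli lemma finishes the proof. $\square$

*Remark 3.1.* A small error does not by itself give $A\sigma(t)\approx\rho(t)$. A single residual overlap of order $\sqrt N$ costs only $O(1)$ in (13), yet it shifts every field in (9) by an amount of order one. The truncated dynamics serves to exclude this.

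For a set $S$ of patterns other than $q$, let $1_S$ be the corresponding coordinate projection in $\mathbb R^n$. Define $s^S(0)=s(0)$ and

$$
f^S(t)=\langle\mathbf 1,s^S(t)\rangle\mathbf 1+A^{\mathsf T}1_{S^c}As^S(t)-\tfrac MNs^S(t)+\eta(t),\qquad s^S(t+1)=\operatorname{sign}f^S(t). \tag{15}
$$

For $S=\emptyset$ we resolve ties as in the true dynamics, so that $s^\emptyset=s$ and $f^\emptyset=f$.

**Lemma 4.** *Almost surely, for every $t\le T$,*

$$
\lim_{\delta\downarrow0}\ \limsup_{N\to\infty}\ \max_{|S|\le\delta N}\|1_SAs^S(t)\|=0 .
$$

*Proof.* For fixed $S$, the vector $s^S(t)$ is independent of the rows of $A$ indexed by $S$. Given $s^S(t)$, the variables $Y_p=(As^S(t))_p$, $p\in S$, are therefore independent normalized sums of symmetric signs, and $Ee^{wY_p}\le e^{w^2/2}$. With an independent standard Gaussian $g$,

$$
Ee^{Y_p^2/4}=Ee^{gY_p/\sqrt2}\le Ee^{g^2/4}=\sqrt2 .
$$

Markov's inequality and a union bound give

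$$
\Pr\Big\{\max_{|S|\le\delta N}\|1_SAs^S(t)\|^2>\varepsilon\Big\}\le e^{-\varepsilon N/4}\sum_{k\le\delta N}\binom nk2^{k/2}\le e^{-\varepsilon N/8}
$$

for sufficiently small $\delta=\delta(\varepsilon)$ and all large $N$. Apply the Borel–Cantelli lemma for each rational $\varepsilon>0$. $\square$

## 4. Recursions for the main and residual overlaps

*Proof of the theorem.* Fix a realization for which $\|A\|_{\rm op}$ is bounded and the conclusions of Lemmas 3 and 4 hold. The argument for (i)–(iii) is now deterministic. Let $\sigma(t),h(t),\rho(t)$ be the vectors of a minimizer in Lemma 3.

Call a sequence of sets $S=S_N$ *small* if $|S_N|=o(N)$. By the definition of $X_N$, for $t\le T$,

$$
\langle\mathbf 1,\sigma(t)\rangle\to m_t,\qquad \|1_S\rho(t)\|^2\le(K|S|/N)^{1/2}\to0\quad\text{for small }S. \tag{16}
$$

The first limit uses the fact that the limiting fields have no atom at zero, and it holds for $t=T+1$ too. We prove by induction on $t\le T+1$ that

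$$
s^S(t)\approx\sigma(t)\qquad\text{for every small }S. \tag{17}
$$

For $t=0$ this follows from the first term of (13). Assume (17) at a time $t\le T$.

Consider the residual overlaps first. Put $e=A\sigma(t)-\rho(t)$ and $B=\{p:|e_p|>1\}$. Since $\min(y^2,1)\le2\psi(y)$,

$$
|B|+N\|1_{B^c}e\|^2\le2\Psi(e)=o(N).
$$

So $B$ is small and $1_{B^c}e\approx0$. Applying (16), (17) and Lemma 4 to the set $B$ gives

$$
1_Be\approx1_BA\sigma(t)\approx1_BAs^B(t)\approx0 .
$$

Hence $e\approx0$. By (16) and (17), every small $S$ then satisfies

$$
1_{S^c}As^S(t)\approx\rho(t). \tag{18}
$$

Now consider the fields. Inserting (16)–(18) in (15), we obtain

$$
f^S(t)\approx m_t\mathbf 1+A^{\mathsf T}\rho(t)-\alpha\sigma(t)+\eta(t).
$$

The last sum in (13) is $o(N)$. Therefore, for each $\delta>0$,

$$
|f_i^S(t)-h_i(t)|\le\delta\qquad\text{for all but }o(N)\text{ sites }i. \tag{19}
$$

At such a site, $s_i^S(t+1)=\sigma_i(t+1)$ unless $|h_i(t)|\le\delta$. By weak convergence, the upper limit of the fraction of sites with $|h_i(t)|\le\delta$ is at most $\Pr\{|h_t|\le\delta\}$. This tends to zero with $\delta$ by Lemma 1(a), which proves (17) at time $t+1$.

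Take $S=\emptyset$. Then (16) and (17) give (i). Statement (ii) follows from (19) and $s(0)\approx\sigma(0)$. Statement (iii) follows from (18), since the fourth-moment bound in $X_N$ gives convergence of the second moments.

Lastly, the law of the model is invariant under permutations of the sites and of the patterns $p\ne q$. So the law of the vector at one site, or at one pattern, is the expectation of the corresponding empirical law. Bounded convergence gives the final assertion. $\square$

We now compare (2)–(5) with [3]. Regard $\sigma_t$ as a function of $\sigma_0,\eta,z_0,\dots,z_{t-1}$, with the coefficients in (3) held fixed. Differentiating the Gaussian density in its mean shows that (5) is the usual response function:

$$
G_{t\tau}=\frac{\partial}{\partial y_\tau}E\,\sigma_t(z+y)\Big|_{y=0}. \tag{20}
$$

The field $h_t$ contains $z_t$ additively and does not contain $z_{t-1}$. Hence, as noted in [8],

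$$
G_{t+1,t}=\chi_t:=2p_t(0),\qquad G_{t+1,t-1}=0 .
$$

In particular, $\rho_1=\varphi_1+\chi_0\rho_0$ and $\rho_2=\varphi_2+\chi_1\rho_1$. These are (PZ21) and (PZ34).

Let $\theta=0$, and write $\operatorname{erf}x=\sqrt{2/\pi}\int_0^xe^{-y^2/2}\,dy$ as in [3]. Then

$$
m_1=\operatorname{erf}\frac{m_0}{\sqrt\alpha},\qquad D_{11}=1+\chi_0^2+2\chi_0m_0m_1,\qquad m_2=\sum_\pm\frac{1\pm m_0}2\,e_\pm,\qquad e_\pm=\operatorname{erf}\frac{m_1\pm\alpha\chi_0}{\sqrt{\alpha D_{11}}}.
$$

These are (PZ10), (PZ24) and the Gardner–Derrida–Mottishaw formula (PZ29).

The general recursions of [3] result from two changes to (2)–(5).

1. Discard $G_{t\tau}$ for $\tau<t-1$. Then $R_{t\tau}=\chi_\tau\cdots\chi_{t-1}$ is the coefficient $a_{t-\tau}(t)$ of (PZ52). Equation (2) becomes (PZ53), and taking its variance gives (PZ58)–(PZ61). In (PZ61) we read $(2p_{w,t}(0))^2$, as in (PZ58).
2. Treat $z_t$ as independent of $\sigma_0,\dots,\sigma_t$. Integrating it out of (3) then gives (PZ47), (PZ49) and (PZ54)–(PZ57).

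Neither change is exact. This was pointed out in [6, 8], and we include a verification.

**Proposition.** *Let $\theta=0$.*

*(a) Let $\alpha>0$ and $0<m_0\le1$. The Gaussian and memory parts of $h_2$ are positively correlated, $G_{30}>0$, and $D_{22}$ is strictly larger than the variance $D(2)$ given by (PZ38) and (PZ42).*

*(b) Let $m_0=1$. If $\alpha\ge100$, then $m_3$ is strictly smaller than the value (PZ43). The two values can agree only at isolated points $\alpha\in(0,\infty)$.*

*Proof.* (a) Since $e_+>|e_-|$, both $m_2$ and $C_{20}=\sum_\pm\pm\frac12(1\pm m_0)e_\pm$ are positive. Hence

$$
D_{10}=m_0m_1+\chi_0>0,\qquad D_{20}=C_{20}+\chi_1D_{10}>0 .
$$

The memory part of $h_2$ is $\alpha\chi_1(\sigma_1+\chi_0\sigma_0)$. Since $E\sigma z^{\mathsf T}=\alpha GD$, its covariance with $z_2$ is $\alpha^2\chi_0\chi_1D_{20}>0$.

Because $D_{10}>0$, the function $E(\sigma_2\mid z_0)$ is strictly increasing. The function $\sigma_1=\operatorname{sign}(m_0+z_0)$ is non-decreasing and non-constant. Hence $C_{21}>m_1m_2$. Now

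$$
D_{22}=1+\chi_1^2D_{11}+2\chi_1(C_{21}+\chi_0C_{20}),
$$

and $D(2)$ is the same expression with $m_1m_2$ in place of $C_{21}$. Thus $D_{22}>D(2)\ge1$.

Put $d=\alpha\chi_1$ and $a=m_2+d\chi_0\sigma_0$. Almost surely,

$$
\sigma_3=\operatorname{sign}(a+d\sigma_1+z_2)=\tfrac12\sum_\pm\operatorname{sign}(a\pm d+z_2)+\sigma_1\,1\{|a+z_2|<d\}. \tag{21}
$$

So (20) gives $G_{30}=\chi_0\Pr\{|a+z_2|<d\mid z_0=-m_0\}>0$.

(b) Now $\sigma_0=1$, and $a>0$ is constant. By (21),

$$
m_3=L(\alpha D_{22})+\operatorname{cov}\big(\sigma_1,1\{|a+z_2|<d\}\big),\qquad L(V)=\sum_\pm\frac{1\pm m_1}2\operatorname{erf}\frac{a\pm d}{\sqrt V}, \tag{22}
$$

whereas (PZ43) equals $L(\alpha D(2))$. With $k=\sqrt{2/(\pi\alpha)}$ we have $\chi_0=ke^{-1/(2\alpha)}$, $\chi_1\le k$ and $m_1\le k$. For $\alpha\ge100$ it follows that

$$
a+d\le1+\frac2\pi+\sqrt{\frac{2\alpha}\pi}\le\sqrt\alpha,\qquad a-D_{20}=\chi_1\big[(\alpha-1)\chi_0-m_1\big]>0 .
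$$

For $V\ge\alpha$, the numbers $x_\pm=(a\pm d)/\sqrt V$ thus satisfy $|x_-|<x_+\le1$. The derivative $L'(V)$ is a negative multiple of $\sum_\pm(1\pm m_1)x_\pm e^{-x_\pm^2/2}$. This sum is positive because $xe^{-x^2/2}$ is odd and increasing on $[-1,1]$. Hence $L(\alpha D_{22})<L(\alpha D(2))$.

It remains to show that the covariance in (22) is not positive. Let $\gamma=\operatorname{cov}(z_0,z_2)$ vary from $0$ to $\alpha D_{20}$ with the variances fixed, and let $n_\gamma$ be the joint density. The derivative in $\gamma$ of the joint distribution function is $n_\gamma$ (Plackett's identity [23]). So the covariance in (22) equals

$$
2\int_0^{\alpha D_{20}}\big[n_\gamma(-1,-a-d)-n_\gamma(-1,-a+d)\big]\,d\gamma . \tag{23}
$$

Given $z_0=-1$, the mean of $z_2$ is $-\gamma/\alpha\ge-D_{20}>-a$. It is therefore closer to $-a+d$ than to $-a-d$, and the integrand is negative.

This proves the strict inequality for $\alpha\ge100$. By (22) and (23), both values are real-analytic in $\alpha>0$. Their difference is not identically zero, so its zeros are isolated. $\square$

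## 5. Conclusion

Non-zero temperature needed no separate argument, since the thermal noise is only a given input in (13) and (15). Averaging over $\eta_t$ in (3) gives the explicit form

$$
m_{t+1}=E\tanh\Big[\beta\Big(m_t+z_t+\alpha\sum_{\tau<t}R_{t\tau}\sigma_\tau\Big)\Big]. \tag{24}
$$

Equations (24), (2) and (4) are the exact counterparts of (PZ65), (PZ70) and (PZ71). The decomposition of the noise into a Gaussian part and a memory part, proposed in [3], is thus valid at every step. The two parts must be averaged jointly, and the memory coefficients must include the whole response matrix.

In the proof, the feedback is computed once, through the identity (8). The passage from Gaussian to binary patterns uses one Taylor expansion, in (14), and one union bound, in Lemma 4. The discontinuity of the update requires only that the limiting field have no atom at zero.

The number of steps is fixed before $N\to\infty$. Nothing is claimed for times growing with $N$, or about the limit of the recursions as $t\to\infty$.
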